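# The Price of a Small Initial Sample: A κ^{5/6} Law for Local Minima of Strongly Morse Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample size methods follow a local minimum of a nonconvex empirical risk while the training set is doubled. For a strongly Morse risk with condition number $\kappa$, the known guarantee of $\tilde O(\sqrt\kappa)$ passes per doubling requires an initial sample about $\kappa$ times larger than the gradient threshold of the Morse condition calls for. We show that, up to logarithms, this factor is necessary for full-batch first-order methods whose guarantee does not depend on the Lipschitz constant $L$ of the Hessian. Let $\rho$ be the ratio of the Morse threshold to the gradient tolerance of the warm start. For $2\le\rho\le\sqrt\kappa/\log^2\kappa$, the randomized query complexity of one stage, in the worst case over $L$, is
$$\tilde\Theta\big(\kappa^{5/6}\rho^{-2/3}\big).$$
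The lower bound holds even if the method may return any approximate local minimum. Its instances have dimension and $\log L$ polynomial in $\kappa$. The matching algorithm works in exact arithmetic and uses $L$ only to choose a finite-difference step.

## 1 Introduction

In empirical risk minimization (ERM), the risks built from $m$ and $2m$ samples are close, so a solution for the first is a warm start for the second. Mokhtari, Ozdaglar and Jadbabaie [2019] use this observation for nonconvex losses. They assume that the population risk is $(\alpha,\beta)$-strongly Morse: wherever its gradient has norm at most $\alpha$, its Hessian has no eigenvalue in $(-\beta,\beta)$. Saddle points then need to be escaped only once, on the initial sample.

Let $M$ be the smoothness constant and $\kappa=M/\beta$. Their accelerated scheme makes $O(\sqrt\kappa\log\kappa)$ passes per doubling, whatever the Lipschitz constant $L$ of the Hessian. It needs a warm start with gradient $O(\alpha/\sqrt\kappa)$, whereas gradient descent needs only $O(\alpha)$. This raises the corresponding sample size requirement by a factor of order $\kappa$. The factor reflects the transient growth of momentum methods, a phenomenon studied by Mohammadi et al. [2021], and one might hope to remove it with a better method.

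Existing lower bounds do not rule this out. Convex instances give only $\tilde\Omega(\sqrt\kappa)$ [Nemirovski and Yudin, 1983, Braverman et al., 2020]. Acceleration fails under the Polyak–Łojasiewicz condition [Yue et al., 2023], but that class does not require strong convexity where the gradient is small. Sharp bounds for stationary points and local minima [Carmon et al., 2020, Zhou, 2026a,b, Zhang et al., 2026] concern cold starts. Su et al. [2026] study uniformly nondegenerate Hessians and obtain an upper bound that is linear in $\kappa$ in the strongly convex case. We know of no published lower bound above $\sqrt\kappa$ for a warm start under the strongly Morse condition.

We determine the complexity of this problem in the worst case over $L$. Suppose the warm start has gradient norm at most $\alpha/\rho$, with $2\le\rho\le\sqrt\kappa/\log^2\kappa$. Then $\tilde\Theta(\kappa^{5/6}\rho^{-2/3})$ first-order queries are necessary and sufficient for a randomized method to improve it by a constant factor. For constant $\rho$ the optimal exponent is therefore $5/6$. Full acceleration requires $\rho=\tilde\Omega(\sqrt\kappa)$, which is the condition of Mokhtari et al. up to logarithms.

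The lower bound uses random hidden directions as in Woodworth and Srebro [2016] and Carmon et al. [2020]. It also uses the self-similarity of Wishart matrices under matrix-vector queries, as in Braverman et al. [2020] and Chewi et al. [2023]. The main new ingredient is a function that is nondegenerate and indefinite, yet almost equal to a fixed convex quadratic at every point an algorithm can find. Its negative directions turn slowly across scales, in the spirit of the spirals of John [1961]. Our algorithm acts as if the function were convex and exploits any evidence to the contrary, a strategy used by Carmon et al. [2017].

**Outline.** Section 2 defines the problem. Section 3 explains the exponent and describes the algorithm. Section 4 states the results, Section 5 compares them with earlier bounds, and Section 6 concludes. All proofs are in Section 7.

**Notation.** Norms are Euclidean or operator norms. The symbol $\partial_v$ denotes the derivative in direction $v$. Constants in $O(\cdot)$ are absolute, and a tilde hides logarithmic factors, never including $\log L$.

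## 2 Preliminaries

For $w\in\mathbb R^p$, let $R(w)=\mathbb E\,\ell(w,Z)$, and let $R_n$ be the empirical risk of $n$ independent samples. We use the following setting of Mei et al. [2018] and Mokhtari et al. [2019].

**Assumption 1.** *On a ball of radius $\bar r$, the gradient of the loss is $\tau^2$-sub-Gaussian, and its Hessian form at each unit vector is $\tau^2$-sub-exponential. The gradient and Hessian of the loss are Lipschitz with constants $M\le\tau^2p^q$ and $L\le\tau^3p^q$.*

**Assumption 2.** *The risk $R$ is $(\alpha,\beta)$-strongly Morse.*

Mokhtari et al. write the two bounds in Assumption 1 as equalities. We read them as upper bounds, as Mei et al. do.

**Theorem 1** (Mei et al. [2018]). *Under Assumption 1, let $C=C_0\max\{q,\log(\bar r\tau/\delta),1\}$ for a universal $C_0\ge1$, and let $n\ge Cp\log p$. With probability at least $1-\delta$, throughout the ball,*
$$\|\nabla R_n-\nabla R\|\le\epsilon_n:=\tau\sqrt{\frac{Cp\log n}{n}},\qquad\|\nabla^2R_n-\nabla^2R\|\le\tau\epsilon_n.\tag{1}$$

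Call $w$ an *$\epsilon$-local minimum* of $f$ if $\|\nabla f(w)\|\le\epsilon$ and $\nabla^2f(w)\succ0$. Each doubling must turn an $\epsilon_m$-local minimum of $R_m$ into an $\epsilon_{2m}$-local minimum of $R_{2m}$. Put $m_*=Cp\tau^2/\alpha^2$. We consider initial sample sizes with
$$m_0\ge Cp\log p,\qquad\tau\epsilon_{m_0}\le\beta/2,\qquad\frac{m_0}{\log m_0}=\rho^2m_*.\tag{2}$$
The last equation says that $\rho=\alpha/\epsilon_{m_0}$. In this notation, Mokhtari et al. require $\rho\ge3$ for gradient descent and $\rho\ge1+4\sqrt\kappa$ for acceleration.

Since $\epsilon_{2m}\le\frac34\epsilon_m$ for $m\ge256$, we isolate the following task.

**The stage problem.** Let $f:\mathbb R^p\to\mathbb R$ be $(\alpha,\beta)$-strongly Morse, with $M$-Lipschitz gradient and $L$-Lipschitz Hessian. Given these parameters and an $\epsilon$-local minimum $w_0$, find any $\frac34\epsilon$-local minimum. A query at an arbitrary $w\in\mathbb R^p$ returns $f(w)$ and $\nabla f(w)$ exactly. We write $\kappa=M/\beta$ and $\rho=\alpha/\epsilon$. By rescaling, we may take $\beta=\epsilon=1$.

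## 3 Thin Walls and a Two-Speed Scheme

We first explain the exponent informally. Near the warm start, the function is strongly convex until its gradient reaches $\rho$. The convex region may therefore end at a wall of thickness $\rho/\kappa$, with a region of saddle type behind it. Within unit length, convexity lets a descent path meet $T$ such walls, each at an angle of order $T^{-1/2}$.

A method can locate a wall in two ways. Scanning its stretch of the path costs $\kappa/(\rho T^{3/2})$ queries. Bisecting on the sign of the least Hessian eigenvalue costs about $\sqrt\kappa$ queries. These costs agree at $T=(\sqrt\kappa/\rho)^{2/3}$, for a total of $\kappa^{5/6}\rho^{-2/3}$. The difficulty in the lower bound is to exclude cheaper tests, such as comparing the function on the two sides of a wall.

Our algorithm balances the same two costs. For $100\le\rho\le\sqrt\kappa$, put $\sigma=\rho/\sqrt\kappa$ and $\omega=\sigma^{1/3}$. We use two routines, defined in Section 7.2.

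- **Slow** computes a proximal step with parameter $5\sigma$ in $\tilde O(\sqrt\kappa)$ queries. It never leaves the convex region.
- **Fast** attempts a proximal step with parameter $\sigma$ in $\tilde O(\omega\sqrt\kappa)$ queries. It may cross a wall.

We prove that Fast can fail only at points where Slow decreases the squared gradient norm by $\Omega(\omega^2)$.

**Algorithm 1** Two-speed stage solver

1. Set $x\leftarrow w_0$.
2. **while** $\|\nabla f(x)\|>3/4$ **do**
3. &emsp;Set $x^0=x$ and $x^j=\mathrm{Fast}(x^{j-1})$ for $j=1,\dots,\lceil1/\omega\rceil$.
4. &emsp;Call $j$ *good* if $\|\nabla f(x^j)\|\le(1-\sigma/3)^j\|\nabla f(x)\|$ and $\nabla^2f(x^j)\succ0$.
5. &emsp;If the last index is good, replace $x$ by the last iterate.
6. &emsp;Otherwise bisect to find a good $j$ with $j+1$ not good, and set $x\leftarrow\mathrm{Slow}(x^j)$.
7. **return** $x$.

## 4 Main Result

### 4.1 Lower bound

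**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $2\le\rho\le\sqrt\kappa/\log^2\kappa$. There is a distribution over $C^\infty$ instances of the stage problem, with $\beta=\epsilon=1$, $p\le\kappa^{O(1)}$ and $\log L\le\kappa^{O(1)}$, on which every randomized algorithm making at most*
$$c\,\frac{\kappa^{5/6}\rho^{-2/3}}{\log^3\kappa}\tag{3}$$
*queries succeeds with probability at most $1/10$.*

The theorem imposes no span or memory restriction on the algorithm. The output need not lie near the local minimum that $w_0$ approximates.

### 4.2 Upper bound

**Theorem 3.** *For all $\kappa,\rho\ge2$ and $\delta\in(0,1/2)$, a randomized algorithm in exact arithmetic solves the stage problem with probability at least $1-\delta$ using*
$$O\Big(\big(\kappa^{5/6}\rho^{-2/3}+\sqrt\kappa\big)\log^2(p\kappa/\delta)\Big)\tag{4}$$
*queries.*

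The hard instances have polynomial dimension, so (3) and (4) agree up to powers of $\log\kappa$.

### 4.3 The initial sample size

A *full-batch first-order method* accesses the data only through values and gradients of the risks $R_n$. Each evaluation counts as one pass.

**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $3\le\rho\le\sqrt\kappa/\log^2\kappa$. There is a family of ERM problems satisfying Assumptions 1 and 2 with $q\le\kappa^{O(1)}$, together with an $m_0$ satisfying (2) and an $\epsilon_{m_0}$-local minimum of $R_{m_0}$, for which the following holds. Any full-batch first-order method that completes the first doubling with probability at least $1/2$ on every problem in the family needs, in the worst case,*
$$\Omega\bigg(\frac{\kappa^{5/6}}{\log^3\kappa}\Big(\frac{m_*\log m_0}{m_0}\Big)^{1/3}\bigg)$$
*passes.*

Thus a guarantee of $\sqrt\kappa\,\mathrm{polylog}\,\kappa$ passes per doubling that is uniform in $L$ requires $m_0/\log m_0\ge\kappa m_*/\mathrm{polylog}\,\kappa$.

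**Corollary 2.** *Suppose Assumptions 1 and 2 hold, (2) holds with $\rho\ge7$, and (1) holds on all of $\mathbb R^p$ for $n=m_0,2m_0,\dots,N$. From an $\epsilon_{m_0}$-local minimum of $R_{m_0}$, one can reach an $\epsilon_N$-local minimum of $R_N$ with high probability using*
$$\tilde O\big(N\sqrt\kappa+\kappa^{5/6}m_*^{1/3}N^{2/3}\big)$$
*sample gradients.*

**Remark 1.** The lower bound needs a large $L$. It applies to guarantees that are independent of $L$, such as the accelerated bound of Mokhtari et al. It does not determine the complexity when $L$ is polynomial in $\kappa$.

**Remark 2.** Corollary 1 bounds the number of passes in one doubling. It does not bound the total work of incremental methods, which can evaluate a few samples at many points.

## 5 Complexity Comparison

| Result | Range of $\rho$ | Passes per stage |
|---|---|---|
| Gradient descent [Mokhtari et al., 2019] | $\rho\ge3$ | $O(\kappa+\alpha L/\beta^2)$ |
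| Accelerated descent [Mokhtari et al., 2019] | $\rho\ge1+4\sqrt\kappa$ | $O(\sqrt\kappa\log\kappa)$ |
| Convex lower bounds | any | $\tilde\Omega(\sqrt\kappa)$ |
| Theorem 2 | $2\le\rho\le\sqrt\kappa/\log^2\kappa$ | $\tilde\Omega(\kappa^{5/6}\rho^{-2/3})$ |
| Theorem 3 | $\rho\ge2$ | $\tilde O(\kappa^{5/6}\rho^{-2/3}+\sqrt\kappa)$ |

Table 1: Cost of one stage. The lower bounds are in the worst case over $L$ and $p$.

The sample size is proportional to $\rho^2$, up to a logarithm. Multiplying the initial sample by $k$ therefore divides the optimal number of passes by about $k^{1/3}$, until $k$ is about $\kappa$.

## 6 Conclusions

Strong convexity at all nearby points of small gradient is not enough for full acceleration. In the worst case over $L$, the optimal exponent for constant $\rho$ is $5/6$, and the initial sample used by Mokhtari et al. for acceleration is necessary for full-batch methods up to logarithms. The complexity for polynomially bounded $L$ remains open.

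## 7 Supplementary Material

Auxiliary symbols are local to each subsection.

### 7.1 Proof of Theorem 2

Let $\kappa$ be large and $2\le\alpha\le\sqrt\kappa/\log^{3/2}\kappa$. We construct $(\alpha,1/5)$-strongly Morse instances with $M=O(\kappa)$ and $\epsilon=1.1$. The theorem follows by taking $\alpha=1.1\rho$, dividing $\kappa$ by a constant, and rescaling. Throughout, $o(1)$ refers to $\kappa\to\infty$.

Put $d=\lfloor\sqrt\kappa\rfloor$ and $\nu=\lceil4\log_2\kappa\rceil$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$.

For each integer $m\ge1$, fix smooth functions $a^m_0,\dots,a^m_m$ with $\sum_j(a^m_j)^2=1$ as follows. On $[j,j+1]$, only $a^m_j$ and $a^m_{j+1}$ are nonzero, and they equal the sine and cosine of $\frac\pi2\chi(\cdot-j)$. We set $a^m_0=1$ on $(-\infty,0]$ and $a^m_m=1$ on $[m,\infty)$.

#### Step 1: Two paths of matrices

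Let $X^\pm_0,\dots,X^\pm_{d+1}$ be independent standard Gaussian matrices of size $d\times(d\pm\nu)$. Define
$$X^\pm(s)=\sum_ja_j^{d+1}(s)X_j^\pm,\qquad A^\pm(s)=d\,X^\pm(s)X^\pm(s)^\top.$$
Call a smooth path $A(s)\succeq0$ *admissible* if it has constant nullity, its nonzero eigenvalues lie in $[4,18\kappa]$, and the first three derivatives of $A$ and of its kernel projector $\Pi$ are bounded by a fixed power of $\kappa$.

**Lemma 1.** *With probability $1-O(\kappa^{-3})$, the paths $A^+$ and $A^-$ are admissible, with nullities $0$ and $\nu$.*

*Proof.* Except with probability $O(d)e^{-\Omega(d)}$, every $\|X_j^\pm\|$ is at most $3\sqrt d$. Then $\|A^\pm\|\le18\kappa$, and the first three derivatives of $X^\pm$ are $O(\sqrt d)$.

For an $n\times m$ standard Gaussian matrix with $n\ge m$, Rudelson and Vershynin [2009] prove
$$\Pr\big[\sigma_{\min}\le x(\sqrt n-\sqrt{m-1})\big]\le(O(x))^{n-m+1}+e^{-\Omega(n)}.$$
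Each $X^\pm(s)$ is standard Gaussian. Its least singular value is therefore at least $3/\sqrt d$, except with probability $2^{-\nu}+e^{-\Omega(d)}$. A union bound over a net of $O(d^2)$ points of $[0,d+1]$ gives $\sigma_{\min}\ge2/\sqrt d$ for all $s$. Finally, $\Pi$ is the integral of the resolvent around the circle of radius $2$, which bounds its derivatives. ∎

**Lemma 2.** *Let $Y$ be standard Gaussian of size $n\times m$ with $n\ge d$. Suppose an algorithm makes $k\le d/4$ adaptive products with $YY^\top$. Its transcripts for $m=d+\nu$ and $m=d-\nu$ have total variation distance $O(\nu\sqrt{k/d})$.*

*Proof.* We may assume the queries are orthonormal, and rotate so that the first is $e_1$. Its answer is $b=(\xi,\sqrt\xi\,g)$, where $\xi\sim\chi^2_m$ and $g\sim N(0,I_{n-1})$ are independent. Projecting the other rows of $Y$ orthogonally to the first row gives
$$YY^\top=bb^\top/\xi+\big(0\oplus Y'Y'^\top\big),$$
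where $Y'$ is standard Gaussian of size $(n-1)\times(m-1)$ and independent of $b$.

By induction, the transcript is a function of independent variables $\chi^2_m,\dots,\chi^2_{m-k+1}$ and of Gaussian vectors. Neither the function nor the law of these vectors depends on $m$. The Kullback–Leibler divergence between $\chi^2_a$ and $\chi^2_{a'}$ is the Bregman divergence of the log-gamma function between $a/2$ and $a'/2$. It is $O(\nu^2/d)$ when $|a-a'|=2\nu$ and $a,a'\ge d/2$. Summing and applying Pinsker's inequality proves the claim. ∎

#### Step 2: Hiding the signature

We turn an admissible path $A$ of nullity $\iota\in\{0,\nu\}$ into a function $G(s,z)$. Choose a small absolute constant $\eta$ and put $\Lambda=\nu/\eta$, so that $e^\Lambda=\kappa^{O(1)}$. Then choose $K$, $1/h$ and $D$, in this order, as sufficiently large fixed powers of $\lceil\kappa\rceil$. For every integer $k$, put $H_k=he^{\Lambda(k-K)}$.

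**Coordinates at each scale.** The vector $z$ consists of disjoint groups $\zeta\in\mathbb R^D$, one for each level $k\in\{0,\dots,K\}$ and each $l\in\{1,\dots,d\}$. For $k<K$, put $\varrho_k=\sqrt{H_{k-4}}/\kappa$ and define, on the group $(k,l)$,
$$u_{k,l}=\varrho_k\sqrt{\frac2D}\sum_{j=1}^D\sin\Big(\frac{\zeta_j}{\varrho_k}+\vartheta_{k,l,j}\Big),\qquad\tilde u_{k,l}=\varrho_k\sqrt{\frac2D}\sum_{j=1}^D\cos\Big(\frac{2\zeta_j}{\varrho_k}+2\vartheta_{k,l,j}\Big).$$
The phases are independent and uniform on $[0,2\pi]$. At the top level, let $u_{K,l}=D^{-1/2}\sum_j\pm\zeta_j$ with independent random signs, and let $\tilde u_{K,l}=0$.

We call the phases or signs of a level its *seed*. Write $u_k=(u_{k,l})_l\in\mathbb R^d$ and $U_k=(u_k,\tilde u_k)$.

For $k<K$, each coordinate of $U_k$ has absolute value at most $\varrho_k\sqrt{2D}$, gradient norm at most $3$, and Hessian norm at most $6/(\varrho_k\sqrt D)$. Also,
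$$\|\nabla u_{k,l}\|^2=1+\tilde u_{k,l}/(\varrho_k\sqrt{2D}).\tag{5}$$

Level $k$ is *quiet* at $z$ if $\|U_k(z)\|^2<H_{k-4}$. Apply Hoeffding's inequality to each coordinate at the threshold $\sqrt{H_{k-4}/\kappa}$. For fixed $z$ with $\|z\|\le2\kappa^2$, this gives
$$\Pr[\text{level }k\text{ is not quiet at }z]\le4de^{-\kappa/4}.\tag{6}$$
For $k=K$ we use that $D$ is large.

**The current scale.** Fix a smooth $\gamma$ on $[0,\infty)$ with $0\le\gamma(x)\le x$, equal to $0$ for $x\le1$ and to $x$ for $x\ge2$. Set
$$E(z)=H_0+\sum_{k=0}^KH_{k-4}\,\gamma\big(\|U_k\|^2/H_{k-4}\big),\qquad\lambda(z)=\Lambda^{-1}\log(E/H_0).\tag{7}$$
The summands involve disjoint variables. The functions $\gamma'$ and $x\gamma''$ are bounded. Moreover $x\gamma'^2=O(\gamma)$, since a nonnegative function satisfies $\gamma'^2\le2\|\gamma''\|_\infty\gamma$. The bounds on $U_k$ therefore give
$$\|\nabla E\|=O(\sqrt E),\qquad\|\nabla^2E\|=O(1),\qquad\|U_k\|^2\le\max\{2H_{k-4},E\}.\tag{8}$$
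In particular, $\|\nabla\lambda\|=O(\eta/\sqrt E)$ and $\|\nabla^2\lambda\|=O(\eta/E)$.

**The function.** Put $\mu=1-\chi(\lambda/K)$ and
$$B=(1-\mu)A\big((1-\mu)s\big),\qquad\Gamma=2(1-\mu)I+2\mu\,\Pi\big((1-\mu)s\big).$$
Let $e_k=u_k^\top Bu_k$, $S_k=E+e_k$ and $\lambda_k=\Lambda^{-1}\log(S_k/H_0)$. Fix a smooth $b:\mathbb R\to[0,1]$ equal to $1$ on $[-1,2]$ and to $0$ outside $(-2,3)$. Define
$$a_k=a_k^K(\lambda),\qquad b_k=b(\lambda_k-k)^\nu\ \ (k<K),\qquad b_K=b(\min\{\lambda_K-K,0\})^\nu,$$
$$G^0(s,z)=\frac12\sum_kb_ke_k-\frac12\bar u^\top\Gamma\bar u,\qquad\bar u=\sum_ka_ku_k.\tag{9}$$

Let $y_1,\dots,y_\iota$ be the coordinates of $\Pi(0)u_K$ in an orthonormal basis of $\ker A(0)$. They are orthonormal linear functions of $z$. When $E\ge h$, we have $\mu=a_K=1$, so $G^0=-\sum_jy_j^2$.

We modify this last expression to make it bounded. Fix a smooth even $V$ that vanishes near $0$, is constant on $[1,\infty)$, and satisfies
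$$V''\le0\text{ on }[0,\tfrac13],\qquad V'\le-1\text{ on }[\tfrac13,\tfrac23],\qquad V''\ge0\text{ on }[\tfrac23,1].$$
With $r_0=2\alpha/\kappa$, set
$$\psi(y)=\kappa r_0^2V(y/r_0)-y^2\chi(|y|/r_0),\qquad G=G^0+\sum_{j=1}^\iota\big(\psi(y_j)+y_j^2\big).$$
Since $h$ is small, $G=G^0$ wherever $\|u_K\|^2<2h$. By (8), this includes the region $E<2h$. On the region $E>h$ we have $G=\sum_j\psi(y_j)$.

**Lemma 3.** *For all seeds, all $z$ and $|s|\le\kappa^4$, the following hold.*

*(a) We have $|G|=O(\nu\alpha^2/\kappa)$, $\|\nabla_zG\|=O(\nu\alpha)$ and $\|\nabla_z^2G\|=O(\kappa)$. Every first or second derivative involving $s$ has norm at most $\kappa^{-9}$.*

*(b) If $\iota=0$, then $I+\nabla^2_zG\succeq I/4$ and $\|\nabla_zG\|\le\kappa^{-9}$.*

*(c) If $\iota=\nu$ and $\|z+\nabla_zG\|\le\alpha$, then $I+\nabla_z^2G$ has no eigenvalue in $(-1/4,1/4)$.*

*(d) If $\iota=\nu$ and level $K$ is quiet at $z$, then $I+\nabla^2_zG$ has a negative eigenvalue.*

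*Proof.* **Active levels.** Call $k$ *active* if $|\lambda-k|\le3$, or if $k=K$ and $\lambda\ge K-3$. At most seven levels are active. Whenever $E\ge2H_{k-4}$, and in particular for active $k$, (8) gives
$$\|U_k\|^2\le E,\qquad\lambda\le\lambda_k\le\lambda+1.\tag{10}$$
If $E<2H_{k-4}$, then $S_k\le2(1+18\kappa)H_{k-4}\le H_{k-3}$, so $b_k=0$. Hence only active levels contribute to (9). It also follows from (10) that
$$a_k\ne0\quad\Longrightarrow\quad b_k=1.\tag{11}$$

For active $k<K$ we have $\sqrt E\le\kappa e^{4\Lambda}\varrho_k$. Let $P_k$ be the Jacobian of $u_k$ with its rows normalized. The rows of all the active $P_k$ are orthonormal. For a direction $v$, put $v_k=P_kv$. By (5), (10) and the choice of $D$,
$$\|\partial_vu_k-v_k\|\le\kappa^{-2}\|v\|,\qquad\|\partial_v^2u_k\|\le\kappa^{-2}\|v\|^2/\sqrt E.\tag{12}$$
These bounds hold trivially for $k=K$.

**The leading term.** Define
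$$\|v\|_*^2=\|v\|^2+\sum_kb_kv_k^\top Bv_k,\qquad\mathcal Q(v)=\|v\|_*^2-\bar v^\top\Gamma\bar v,\qquad\bar v=\sum_ka_kv_k.$$
We claim that
$$\big|\,\|v\|^2+\partial_v^2G^0-\mathcal Q(v)\big|\le\tfrac14\|v\|_*^2.\tag{13}$$

First hold $\mu$ fixed, and write $N_k=\|v\|^2+v_k^\top Bv_k$. By (8), (10) and (12),
$$\partial_v^2e_k=2v_k^\top Bv_k+O(\|v\|^2/\kappa),\qquad(\partial_ve_k)^2+(\partial_vS_k)^2=O(S_kN_k),\qquad\partial_v^2S_k=O(N_k).$$
For $x\in[0,1]$ we have $x^{\nu-2}\le4(x^\nu+2^{-\nu})$. Since $\nu/\Lambda=\eta$, the first two derivatives of $b_k$ with respect to $\log S_k$ are therefore $O(\eta(b_k+1/\kappa))$. The product rule and $e_k\le S_k$ give
$$\partial_v^2(b_ke_k)-b_k\partial_v^2e_k=O\big(\eta(b_k+1/\kappa)N_k\big)=O(\eta)\|v\|_*^2.$$
Similarly,
$$\|\bar u\|=O(\sqrt E),\qquad\partial_v\bar u=\bar v+O(\eta\|v\|),\qquad\|\partial_v^2\bar u\|=O(\eta\|v\|^2/\sqrt E).$$
As $\|\Gamma\|\le2$, the error in (13) for fixed $\mu$ is $O(\eta)\|v\|_*^2$.

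Now regard (9) as a function of independent variables $(s,\mu,z)$. By (8) and (10), a derivative of total order at most two, of which $i$ orders are in $z$, is bounded by $\kappa^{C_1}E^{1-i/2}$. Here $C_1$ does not depend on $K$, $h$ or $D$. We also have $\|\nabla\mu\|=O(1/(K\sqrt E))$ and $\|\nabla^2\mu\|=O(1/(KE))$. The dependence of $\mu$ on $z$ thus adds $O(\kappa^{C_1}/K)$ to the Hessian. Taking $\eta$ small and $K$ large proves (13).

**The signature.** Consider the subspace $\Xi=\{\sum_ka_kP_k^\top x:x\in\mathbb R^d\}$. By (11), it is invariant under the operators of both $\|\cdot\|_*^2$ and $\mathcal Q$. They act on it as $I+B$ and $I+B-\Gamma$, and they coincide on $\Xi^\perp$.

On the kernel of $A((1-\mu)s)$, these two matrices act as $1$ and $-1$. On an eigenspace with eigenvalue $\xi\ge4$, they act as $1+(1-\mu)\xi$ and $1+(1-\mu)(\xi-2)$. The second number is at least half the first.

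Therefore $\mathcal Q=-\|\cdot\|_*^2$ on a subspace of dimension $\iota$, and $\mathcal Q\ge\frac12\|\cdot\|_*^2$ on its orthogonal complement. By (13) and the Courant–Fischer theorem, $I+\nabla_z^2G^0$ has exactly $\iota$ negative eigenvalues and none in $(-1/4,1/4)$. Its norm is $O(\kappa)$. This proves (d), the first part of (b), and (c) when $E<2h$.

When $E>h$, the function $\frac12\|z\|^2+G$ is separable in an orthonormal coordinate system containing the $y_j$. The second derivative of $y^2/2+\psi(y)$ is at most $-1$ for $|y|\le r_0/3$ and at least $1$ for $|y|\ge2r_0/3$. Between these ranges, its first derivative has absolute value at least $\kappa r_0-O(r_0)>\alpha$. This completes (c).

**The size bounds.** For $E\le h$, the value, the gradient and all derivatives of order at most two involving $s$ are $O(\kappa^{C_1}\sqrt h)$. This is at most $\kappa^{-9}$ by the choice of $h$. For $E>h$, the formula $G=\sum_j\psi(y_j)$ gives the remaining bounds. ∎

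#### Step 3: The hard function

Set
$$T=\Big\lfloor\Big(\frac{\sqrt\kappa}{400\nu\alpha}\Big)^{2/3}\Big\rfloor,\qquad\theta=\frac1{10\sqrt T},\qquad\Delta=\frac1{40dT},\qquad r=\frac{\nu\alpha}\kappa.$$
Then $1\le T\le\kappa^{1/3}$, $1/\Delta\le\kappa$ and $r\le\theta\Delta$.

The variable is $w=(t,x_1,z_1,\dots,x_T,z_T)$, with $t\in\mathbb R$ and $x_i\in\mathbb R^D$. Its dimension is polynomial in $\kappa$. Independently for each block $i$, draw:

- a uniform $J_i\in\{1,\dots,d\}$ and a uniform $n_i\in\{\pm D^{-1/2}\}^D$;
- paths $A_i^\pm$ as in Step 1;
- one set of seeds, used for both of the resulting functions $G_i^\pm$.

Let $\mathcal A$ be the event that the conclusion of Lemma 1 holds in every block. It has probability $1-o(1)$, and our distribution is conditioned on it.

Put $s_i=t/\Delta-2d(i-1)-2$. Let $t_i\in[3\Delta,1/20]$ be the value of $t$ at which $s_i=J_i$. The $i$th wall is centered on the zero set of
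$$g_i=\theta(t-t_i)-\langle n_i,x_i\rangle.$$
Fix a smooth even $W$, supported in $[-1,1]$, with
$$W''\le-1\text{ on }[0,\tfrac13],\qquad W'\le-1\text{ on }[\tfrac13,\tfrac23],\qquad W''\ge0\text{ on }[\tfrac23,1].$$
Define
$$F_i=\kappa r^2W(g_i/r)+\chi(g_i/r)\,G_i^+(s_i,z_i)+\big(1-\chi(g_i/r)\big)G_i^-(s_i,z_i),$$
$$f(w)=\tfrac12\|w\|^2-t+\chi\Big(\frac{\|w\|}{3\kappa^2}\Big)\sum_{i=1}^TF_i.\tag{14}$$

**Lemma 4.** *On $\mathcal A$, the function $f$ is $(\alpha,1/5)$-strongly Morse, with $M=O(\kappa)$ and $\log L\le\kappa^{O(1)}$. The origin is a $1.1$-local minimum. Every point with $\|\nabla f\|\le\frac34\cdot1.1$ has $\|w\|<\kappa^2$ and $t>1/10$.*

*Proof.* **Smoothness.** On the support of the cutoff we have $|s_i|\le\kappa^4$, so Lemma 3 applies. Derivatives through the $s_i$ contribute $o(1)$ in total to the gradient and Hessian. As a function of $(g_i,z_i)$, each $F_i$ has value $O(1)$, gradient $O(\sqrt\kappa)$ and Hessian $O(\kappa)$. The Gram matrix of the vectors $\nabla g_i$ is $I+\theta^2\mathbf 1\mathbf 1^\top$, which lies between $I$ and $2I$. Hence $M=O(\kappa)$.

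Third derivatives are bounded by a fixed power of $\kappa/H_0$, uniformly in the random choices. This gives the bound on $L$. For $\|w\|\ge\kappa^2$, we have $\|\nabla f\|\ge\kappa^2-O(\kappa)>\alpha$.

**The Morse condition.** Suppose $\|\nabla f(w)\|\le\alpha$, so the cutoff equals $1$ near $w$. Let $\phi_i=\partial F_i/\partial g_i$, which vanishes for $i$ outside $\mathcal I=\{i:|g_i|\le r\}$. Then
$$\partial_tf=t-1+\theta\sum_i\phi_i+o(1),\qquad\langle n_i,\nabla_{x_i}f\rangle=\theta(t-t_i)-g_i-\phi_i.\tag{15}$$
These equations give
$$|t|\le\alpha+1+\|\phi\|/10+o(1),\qquad\|\phi\|\le\alpha+(|t|+1)/10+o(1).$$
Hence $\|\phi\|\le2\alpha$.

If $|g_i|/r\in[1/3,2/3]$, then Lemma 3(a) gives $|\phi_i|\ge\kappa r-O(\alpha)=(\nu-O(1))\alpha$, a contradiction. So every $\chi(g_i/r)$ is locally equal to $0$ or to $1$. Moreover, every $c_i=\kappa W''(g_i/r)$ is either nonnegative or at most $-\kappa$.

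Up to $o(1)$, the Hessian is now block diagonal. Its $z_i$-blocks are covered by Lemma 3(b,c). Its $(t,x)$-block is $I+\sum_ic_i\nabla g_i\nabla g_i^\top$.

This last form is at least $\|v\|^2$ on the vectors orthogonal to all $\nabla g_i$ with $c_i<0$. It is at most $(1-\kappa)\|v\|^2$ on the vectors in $\mathrm{span}\{\nabla g_i\}$ orthogonal to all $\nabla g_i$ with $c_i\ge0$. The two subspaces have complementary dimensions, so the block has no eigenvalue in $(-1,1)$. The Morse condition follows.

**The start and the target.** At the origin, every $g_i\le-3r$. Lemma 3(b) then gives $\nabla^2f(0)\succ0$ and $\|\nabla f(0)\|=1+o(1)$.

Finally, suppose $\|w\|<\kappa^2$ and $t\le1/10$. Let $v$ have $t$-component $1$, $x_i$-component $\theta n_i$ for $i\in\mathcal I$, and all other components zero. Then $\|v\|^2\le1.01$, and by (15),
$$\partial_vf=t-1+\theta^2\sum_{i\in\mathcal I}(t-t_i)-\theta\sum_{i\in\mathcal I}g_i+o(1)\le-0.89.$$
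Thus $\|\nabla f\|>0.88>\frac34\cdot1.1$. ∎

#### Step 4: The query bound

Let $Q_1=\lfloor c_1d/\nu^2\rfloor$ for a small absolute $c_1>0$, and let $Q=\lfloor TQ_1/100\rfloor$. Then
$$Q=\Omega\big(\kappa^{5/6}\alpha^{-2/3}\log^{-8/3}\kappa\big).$$
It suffices to consider a deterministic algorithm with $Q$ queries, the last of which is its output. Probabilities below are taken before conditioning on $\mathcal A$.

Charge a query to block $i$ if $-1\le s_i\le d+2$. No query is charged to two blocks. By averaging, there is an $i$ with
$$\Pr[\mathcal A\text{ holds and more than }Q_1\text{ queries are charged to }i]\le1/100.\tag{16}$$
Fix this $i$, condition on admissible data for all other blocks, and drop the index $i$.

**Truncation.** For $k\le K/4$, define $G^{\pm,[k]}$ by (9), with the sum in (7) restricted to levels at most $k$. When evaluating its value and gradient at a point, retain in (9) only the levels active there.

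The truncated $E$ is at most $DH_k$. Hence $\mu=0$, and every active level is at most $k+k_0$, where $k_0=3+\lceil\Lambda^{-1}\log D\rceil=O(1)$. The resulting value and gradient make sense even outside $\mathcal A$, and they have three properties.

1. They involve no seed above level $k+k_0$.
2. They involve the matrices only through $A^\pm(s)u$ and $u^\top(A^\pm)'(s)u$, for at most seven vectors $u$ determined by $z$ and the seeds.
3. On $\mathcal A$, they equal those of $G^\pm$ whenever all levels above $k$ are quiet.

**An ideal oracle.** Say that a query *hits* $j\in\{1,\dots,d\}$ if $|s-j|\le2$. Such a query is charged. The oracle $\mathcal O_j$ answers the $m$th query using (14), with $F_i$ replaced by $G^{+,[k_0(m-1)]}$ if $s<j$ and by $G^{-,[k_0(m-1)]}$ if $s>j$. This is well defined because $k_0Q\le K/4$. The run ends at a query that hits $j$, or just before the $(Q_1+1)$st charged query.

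By property 1, the $m$th query to $\mathcal O_J$ is independent of $n$ and of all seeds above level $k_0(m-1)$. Apply (6), Hoeffding's inequality for $\langle n,x\rangle$, and a union bound. With probability $1-o(1)$, the following holds for every $m$: if the $m$th query has norm at most $2\kappa^2$, then $|\langle n,x\rangle|\le r$ and all levels above $k_0(m-1)$ are quiet.

Assume this event and $\mathcal A$. A query of norm at most $2\kappa^2$ that does not hit $J$ has $|\theta(t-t_i)|>2r$. Thus $|g|>r$, and $g$ has the sign of $s-J$. By property 3, its true and ideal answers agree. Queries of larger norm have equal answers because of the cutoff. The true and ideal runs therefore coincide until the ideal run ends.

Suppose the true run succeeds with at most $Q_1$ charged queries, and the ideal run never hits $J$. Then the two runs have the same output. By Lemma 4 it has $t>1/10$, so $g>r$. Level $K$ is quiet there, and Lemma 3(d) contradicts positive definiteness. Together with (16), this shows
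$$\Pr[\mathcal A\text{ and success}]\le\tfrac1{100}+o(1)+\Pr[\text{the run of }\mathcal O_J\text{ hits }J].\tag{17}$$

**Moving the wall.** Fix $j<j'$, and stop the runs of both $\mathcal O_j$ and $\mathcal O_{j'}$ at the first hit of either index. Their answering rules differ only for $j+2<s<j'-2$. There, one uses the matrices $X_l^-$ and the other uses $X_l^+$, with $j<l<j'$. No answer outside this range involves these matrices.

Stack these matrices vertically into $Y$. The product of $YY^\top$ with $(a_l^{d+1}(s)u)_l$ returns all the vectors $X_lX(s)^\top u$. These determine $A(s)u$ and $u^\top A'(s)u$. By property 2, the two stopped runs can be simulated by one algorithm making at most $7Q_1$ products with $YY^\top$. Only the number of columns of $Y$ differs. By Lemma 2, the runs have total variation distance at most $1/100$ when $c_1$ is small.

Let $J'$ be an independent copy of $J$. A run hits at most $5Q_1$ indices, so it hits an independent uniform index with probability at most $5Q_1/d$. Let $\mathcal H$ be the event that a run hits $J$ without having hit $J'$ at an earlier query. Then
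$$\Pr_{\mathcal O_J}[\text{hit }J]\le\frac{5Q_1}d+\Pr_{\mathcal O_J}[\mathcal H]\le\frac{5Q_1}d+\frac1{100}+\Pr_{\mathcal O_{J'}}[\mathcal H]\le\frac{10Q_1}d+\frac1{100}.$$
By (17), the success probability conditional on $\mathcal A$ is at most $0.02+o(1)$. This proves Theorem 2. ∎

### 7.2 Proof of Theorem 3

Normalize $\beta=\epsilon=1$, so that $M=\kappa$ and $\alpha=\rho$. By increasing $M$ and decreasing $\alpha$, we may assume that $\kappa$ exceeds a large absolute constant and $\alpha\le\sqrt\kappa$.

We may also assume $\alpha\ge100$. Otherwise, at the current point $x$, solve the stage problem for $f-0.99\langle\nabla f(x),\cdot\rangle$. This function is $(1,1)$-strongly Morse, and its gradient at $x$ has norm $\|\nabla f(x)\|/100\le1/100$. Each such call multiplies $\|\nabla f\|$ by at most $0.9975$, so $O(1)$ calls suffice.

A *basin* is a connected component of $\{\|\nabla f\|<\alpha\}$ on which the Hessian is positive definite. By the Morse condition, every $1$-local minimum lies in a basin.

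**Lemma 5.** *For each basin $\mathcal K$, there is a convex $\kappa$-smooth function $\bar f$ on $\mathbb R^p$ with $\bar f=f$ on $\mathcal K$ and $\mathcal K=\{\|\nabla\bar f\|<\alpha\}$. Moreover, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|x-y\|^2$ for $x,y\in\mathcal K$.*

*Proof.* The map $\nabla f$ is a local diffeomorphism from $\mathcal K$ to the open ball of radius $\alpha$, and the inverse of its derivative has norm at most $1$. A partial lift of a rectifiable path in the ball therefore has finite length and a limit in $\mathcal K$. So such paths lift completely, and $\nabla f$ is a covering map. The ball is simply connected, so $\nabla f$ has a global inverse $x(\xi)$.

The function $\varphi(\xi)=\langle\xi,x(\xi)\rangle-f(x(\xi))$ has gradient $x(\xi)$ and Hessian between $I/\kappa$ and $I$. Extend it continuously to the closed ball and by $+\infty$ outside, and let $\bar f$ be its convex conjugate. Then $\bar f$ is $\kappa$-smooth. For $\|\xi\|<\alpha$, we have $\nabla\bar f(x)=\xi$ exactly when $x=x(\xi)$, and in that case $\bar f(x)=f(x)$.

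Finally, $x(\xi)-x(\xi')=H(\xi-\xi')$ for an averaged Hessian $0\preceq H\preceq I$. This gives the last claim. ∎

Fix a $1$-local minimum $x$, with basin $\mathcal K$ and gradient $v$. Define
$$x_\lambda=\arg\min_w\Big\{\bar f(w)+\frac{\|w-x\|^2}{2\lambda}\Big\},\qquad v_\lambda=\nabla\bar f(x_\lambda)=\frac{x-x_\lambda}\lambda,\qquad v_0=v.$$
For $0\le\lambda<\lambda'$, monotonicity of $\nabla\bar f$ gives $\langle v_\lambda-v_{\lambda'},v_{\lambda'}\rangle\ge0$. This implies the first inequality below, and hence $x_\lambda\in\mathcal K$. The second then follows from the last claim of Lemma 5:
$$\|v_\lambda-v_{\lambda'}\|^2\le\|v_\lambda\|^2-\|v_{\lambda'}\|^2,\qquad(1+\lambda)\|v_\lambda\|\le\|v\|.\tag{18}$$

**Lemma 6.** *Let $\lambda\in[\sigma,5\sigma]$ and $\ell\in[\omega,1]$. Suppose $\|\nabla\bar f(y)\|\le\alpha/5$ and $\|y-x_\lambda\|\le5\ell\sigma$. From $y$, one can compute a point of $\mathcal K$ within $\kappa^{-3}$ of $x_\lambda$ using $O(\ell\sqrt\kappa\log^2\kappa)$ queries, all in $\mathcal K$.*

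*Proof.* Let $F=\bar f+\|\cdot-x\|^2/(2\lambda)$. For a small absolute $c>0$, put
$$F_j=F+\tfrac{\mu_j}2\|\cdot-y\|^2,\qquad\mu_j=(cj/\ell)^2,\qquad0\le j\le n=\lceil\ell\sqrt\kappa/c^2\rceil.$$
Let $w_j$ minimize $F_j$. Starting at $y$, minimize $F_n,\dots,F_0$ in turn by Nesterov's method, each to distance $\kappa^{-3}$.

We have $\|w_j-y\|\le\|x_\lambda-y\|\le5\ell\sigma$ and $\|\nabla F(w_j)\|\le\|\nabla F(y)\|$. Also $\|y-x\|\le6\lambda$ and $\|w_j-x\|\le11\lambda$. Therefore
$$\|\nabla\bar f(w_j)\|\le\alpha/5+17\le\alpha/2.$$

Since $\ell^2\ge\sigma$, the function $F_j$ is strongly convex with modulus $m_j=\mu_j+1/\lambda\ge c^2(j^2+1)/\ell^2$. Its smoothness constant is $M_j=\kappa+m_j$. The initial optimality gap for $F_n$ is at most $\alpha^2/(2\mu_n)\le c^2\sigma^2$. For $j<n$,
$$\|\nabla F_j(w_{j+1})\|\le5\ell\sigma(\mu_{j+1}-\mu_j)=5c^2(2j+1)\sigma/\ell.$$
So each run starts with gap $O(c^2\sigma^2)$, including the error $\kappa^{-3}$ from the previous run.

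We use the standard potential for Nesterov's method [Bansal and Gupta, 2019]. The method keeps two points $a,z$, initially equal, and queries $(1-\theta)a+\theta z$, where $\theta\le\sqrt{m_j/M_j}$. The potential
$$\Phi=\mathrm{gap}(a)+\tfrac{m_j}2\|z-w_j\|^2$$
contracts by the factor $1-\sqrt{m_j/M_j}$ at each step.

Smoothness gives $\mathrm{gap}(a'+e)\le2\,\mathrm{gap}(a')+M_j\|e\|^2$ for all $a',e$. Take $a'=(1-\theta)a+\theta w_j$ and $e=\theta(z-w_j)$. It follows that each query $w$ has gap at most $2\Phi=O(c^2\sigma^2)$. This gap dominates the Bregman divergence of $\bar f$ between $w$ and $w_j$. For small $c$, we obtain
$$\|\nabla\bar f(w)-\nabla\bar f(w_j)\|^2\le2\kappa\,\mathrm{gap}(w)=O(c^2\alpha^2)<\alpha^2/4.$$
Every query thus lies in $\mathcal K$, where $f=\bar f$. So does the output. The number of queries is $\sum_jO(\ell\sqrt\kappa\log\kappa/(j+1))$. ∎

**The two routines.** Slow applies Lemma 6 with $y=x$, $\lambda=5\sigma$ and $\ell=1$. The hypotheses of the lemma always hold in this case.

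For Fast, let $n=\lceil\omega\sqrt\kappa\rceil$ and $b=\kappa\sigma/n\in[\alpha/(2\omega),\alpha/\omega]$. Starting from $y_0=x$, compute
$$y_{k+1}=y_k-\frac{\nabla f(y_k)-v+bv}\kappa,\qquad0\le k<n.\tag{19}$$
Then run the procedure of Lemma 6 with $y=y_n$, $\lambda=\sigma$ and $\ell=\omega$, for its prescribed number of queries.

**Lemma 7.** *If $\|v_{5\sigma}\|^2\ge\|v\|^2-(\omega/100)^2$, then Fast returns a point of $\mathcal K$ within $\kappa^{-3}$ of $x_\sigma$.*

*Proof.* Run (19) with $\bar f$ in place of $f$, and put $a_k=\nabla\bar f(y_k)-v$. This is gradient descent with step $1/\kappa$ on a convex $\kappa$-smooth function, so its gradient norm does not increase. Thus $\|a_k+bv\|\le\|bv\|$, which means
$$\langle a_k,v\rangle\le-\|a_k\|^2/(2b).$$

Let $A=\max_{k\le n}\|a_k\|$. For every $k\le n$,
$$y_k=x-\sigma_kv-o_k,\qquad\sigma_k=kb/\kappa\le\sigma,\qquad\|o_k\|\le\sigma A/b.$$
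Put $e=v_{5\sigma}-v$. By (18) and the hypothesis, both $\|e\|$ and $\|v_\sigma-v\|$ are at most $\omega/100$.

Choose $k$ attaining $A$. Monotonicity between $y_k$ and $x_{5\sigma}$ gives
$$0\le\big\langle a_k-e,\,(5\sigma-\sigma_k)v-o_k+5\sigma e\big\rangle\le\sigma\Big(-\frac{A^2}b+6A\|e\|+5\|e\|\Big).$$
Since $b\|e\|\le\alpha/100$, we get $A^2\le0.06\alpha A+0.05\alpha$. As $\alpha\ge100$, this implies $A\le\alpha/10$.

Hence $\|\nabla\bar f(y_k)\|\le\alpha/5$ for all $k\le n$, and the runs on $f$ and $\bar f$ coincide. Finally,
$$\|y_n-x_\sigma\|\le\sigma A/b+\sigma\|v_\sigma-v\|\le\omega\sigma,$$
so Lemma 6 applies. ∎

**Testing an index.** We test the Hessian $H$ only at points with gradient norm at most $1$. There, either $H\succeq I$ or $\lambda_{\min}(H)\le-1$. Apply the degree-$k$ Chebyshev polynomial of $I-H/\kappa$ to a standard Gaussian vector $g$. In the first case, the result has norm at most $\|g\|$. In the second, its norm exceeds $3\|g\|$ with probability at least $1-\delta'$ for some $k=O(\sqrt\kappa\log(p/\delta'))$.

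Each product with $H$ is replaced by a gradient difference. Knowing $L$, we choose the difference step small enough that the total error is below $\|g\|/2$. This does not change the number of queries.

**Counting queries.** Consider one round of Algorithm 1, and suppose that its tests are correct. If the last index is good, the gradient norm is multiplied by at most $e^{-\omega^2/3}$.

Otherwise, since index $0$ is good, bisection finds a good $j$ with $j+1$ not good. Suppose the hypothesis of Lemma 7 held at $x^j$. Then $x^{j+1}$ would lie in a basin, and (18) would give
$$\|\nabla f(x^{j+1})\|\le(1-\sigma/2)\|\nabla f(x^j)\|+\kappa^{-2}.$$
Since $j\sigma\le2$ and $\sigma\ge\kappa^{-1/2}$, this would make $j+1$ good. The hypothesis therefore fails. So Slow returns a point in a basin and decreases the squared gradient norm by at least $(\omega/100)^2-3\kappa^{-2}$.

There are consequently $O(\omega^{-2})$ rounds. Each has $\lceil1/\omega\rceil$ fast steps, at most one slow step, and $O(\log\kappa)$ tests. Taking $\delta'=\delta/\kappa$, the total number of queries is $O(\omega^{-2}\sqrt\kappa\log^2(p\kappa/\delta))$. Since $\omega^{-2}\sqrt\kappa=\kappa^{5/6}\rho^{-2/3}$, Theorem 3 follows. ∎

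### 7.3 Proof of Corollary 1

Take $f$ from Theorem 2, and use the loss $\ell(w,z)=\gamma^2f(w/\gamma)$ with $\gamma\in[1/4,1/2]$. Every $R_n$ equals $R$. This risk is $\kappa$-smooth and $(\gamma\rho,1)$-strongly Morse, and the origin is a $\gamma$-local minimum.

Set $\tau=1$. Choose $q\le\kappa^{O(1)}$ and $\bar r$ so that, for every such $\gamma$, Assumption 1 holds and the ball contains all points of gradient norm at most $\gamma\rho$. This fixes $C$. Now choose $m_0\ge256$ with $\epsilon_{m_0}\in[1/4,1/2]$, and set $\gamma=\epsilon_{m_0}$.

Since $m_0/\log m_0\ge4Cp$, all the conditions in (2) hold. Completing the first doubling solves the stage problem, because $\epsilon_{2m_0}\le\frac34\gamma$. Theorem 2 and the identity $\rho^2=m_0/(m_*\log m_0)$ give the claim. ∎

### 7.4 Proof of Corollary 2

Let $w_m$ be an $\epsilon_m$-local minimum of $R_m$, and let $n=2m$. By (1), $\|\nabla R(w_m)\|\le2\epsilon_m\le\alpha$ and $\nabla^2R(w_m)\succ-\beta I/2$. The Morse condition then gives $\nabla^2R(w_m)\succeq\beta I$.

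Applying (1) again, $w_m$ is a $3\epsilon_m$-local minimum of $R_n$, and $R_n$ is $(\alpha-\epsilon_n,\beta/2)$-strongly Morse. The ratio for this stage is
$$\frac{\alpha-\epsilon_n}{3\epsilon_m}\ge\max\Big\{2,\ \frac14\sqrt{\frac m{m_*\log m}}\Big\}.$$
Six applications of Theorem 3 reach tolerance $\epsilon_n$. They use $\tilde O(n\sqrt\kappa+\kappa^{5/6}m_*^{1/3}n^{2/3})$ sample gradients. Summing over the doublings completes the proof. ∎
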